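# Grokking Beyond Realizability: Label Noise, Random Features and Sharp Times in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Vardi and Safran proved that gradient descent with weight decay groks in over-parameterized linear regression with noiseless, realizable labels. They asked about non-realizable problems, in particular label noise and random ReLU features. We prove end-to-end grokking in both cases, with no distributional assumption beyond boundedness and explicit spectral conditions.

(i) With label noise, we determine the training and test curves up to a small uniform error, and hence both the fitting time and the generalization time. The spectral condition we need is necessary up to polynomial factors, and it fails only on a set of sample sizes of bounded logarithmic measure. (ii) A random-features network groks an independently drawn teacher network under any input distribution, for arbitrarily small weight decay and at width linear in the sample size. (iii) In the realizable case, we reduce the sample size from order $\epsilon^{-2}$ to order $\epsilon^{-1}\log(1/\epsilon)$ and prove that this is optimal.

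## 1. Introduction

A model *groks* if it fits its training set early and generalizes only much later (Power et al., 2022). A full proof of grokking has three parts: the training loss becomes small quickly, the test loss stays large for a long time, and the test loss finally becomes small. Xu, Vardi and Safran (2026), abbreviated XVS below, proved all three for ridge regression over an arbitrary bounded feature map.

Their main theorem (Theorem 4.2 there) concerns $m$ features of norm at most one, a realizable teacher of norm $B$, and $n=\Omega(B^4\epsilon^{-2}\log(1/\delta))$ noiseless samples. In the notation of Section 2, it bounds the fitting time $t_1$ and the generalization time $t_2$ by

$$
t_1\le \frac{n\ln(6\|\theta^{(0)}\|^2/\epsilon)}{2\eta\,\lambda^+_{\min}(\Phi^\top\Phi)},\qquad
t_2\ge\frac{1}{4\eta\lambda}\ln\frac{(m-n)\nu^2}{2\big(\sqrt{c/\lambda_{\min}(\Sigma)}+B\big)^2}. \tag{1}
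$$

These bounds are one-sided, and each depends on an extreme eigenvalue that can be arbitrarily small. The proof also uses realizability in an essential way. The first open question of XVS is whether that assumption can be removed, and they single out label noise and two-layer random ReLU features.

The obstacle is the size of the weight decay. Classical distribution-free guarantees for noisy ridge regression require $\lambda\gg1/n$, but noisy labels cannot be fitted unless $\lambda\ll1/n$. Generalization must therefore be proved for a model that nearly interpolates.

Our contributions are as follows.

- **Label noise.** We prove end-to-end grokking with noisy labels and approximately realizable teachers, with matching upper and lower bounds on both times (Theorem 4.3). The proof has two components:
  - The training loss follows an explicit curve in the variable $\eta t/n$ (Theorem 4.4).
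  - The student equals the teacher plus a decaying part of its own initialization (Theorem 4.5).
- **The spectral condition.** We show that our condition on the covariance is necessary, and that every bounded feature map satisfies it outside a small set of sample sizes (Theorem 4.6).
- **Random features.** We prove grokking of non-realizable teacher networks for arbitrarily small weight decay (Theorem 5.1).
- **Realizable teachers.** We strengthen (1), remove the need for both extreme eigenvalues, and find the optimal sample size (Theorems 4.1 and 4.2).

### 1.1 Additional Related Work

The mechanism behind the delay is the one identified by XVS: only weight decay acts on the null space of the data. Kim (2026) derived the corresponding relaxation spectrum for linear models with momentum. Kam et al. (2026) exhibited structured features on which grokking does not appear. Levi et al. (2024) studied Gaussian linear models through random matrix calculations. Gning and Dohmatob (2026) found plateau lengths in a bilinear classification model with Gaussian nuisance features. For nonlinear networks, see Lyu et al. (2024), Boursier et al. (2025) and Wang et al. (2026). We know of no earlier end-to-end guarantee for the non-realizable problems treated here.

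Splitting the spectrum into a head and a tail comes from work on benign overfitting (Bartlett et al., 2020; Tsigler and Bartlett, 2023). The tail is known to act as an extra ridge penalty (Mei et al., 2022; Barzilai and Shamir, 2024), and Shamir (2022) observed that this penalty can depend on the input. Ghosh et al. (2022) described the resulting training stages for high-dimensional kernels. These analyses impose further regularity on the features. We assume only a norm bound, and pay with a small lower bound on $n\lambda$.

Lemma B.4 is the variational bound of Opper and Vivarelli (1999). Mourtada and Rosasco (2022) analyzed ridge regression by exchanging samples; in Section 5 we exchange features instead. The link between approximating a random neuron and the kernel spectrum appears in Wu and Long (2022). A realizable rate of $1/n$ up to logarithms follows from Srebro et al. (2010). Our addition on that point is the exact logarithmic factor and its necessity.

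### 1.2 Organization

Section 2 gives the setting and Section 3 an informal summary. Section 4 treats fixed feature maps, and Section 5 treats random features. Section 6 discusses what remains open. All proofs are in the appendices.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The smallest and smallest positive eigenvalues of a matrix are $\lambda_{\min}$ and $\lambda^+_{\min}$. The letter $C$ denotes a large absolute constant that may change between occurrences. The variables $g,g_1,g_2,\dots$ are independent standard Gaussians.

**Linear regression and data generation.** The inputs $x_1,\dots,x_n$ are i.i.d. from an arbitrary law, and $y_i=N^*(x_i)+\xi_i$. The teacher $N^*$ is square integrable. The $\xi_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. The student is $N(x;\theta)=\langle\theta,\phi(x)\rangle$ with $\theta\in\mathbb R^m$. Except in Section 5, we assume $\|\phi(x)\|\le1$. Any other bound reduces to this one by rescaling.

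Let $\Phi$ have rows $\phi(x_i)^\top$, and put $S=\Phi^\top\Phi$ and $K=\Phi\Phi^\top$. We write $\theta_\parallel$ and $\theta_\perp$ for the components of $\theta$ in the row space and null space of $\Phi$. The covariance $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with $\mu_j=0$ for $j>m$.

**Ridge regression.** The training and test losses are

$$
L_n(\theta)=\frac1{2n}\|\Phi\theta-y\|^2,\qquad L(\theta)=\mathbb E_x\big(N(x;\theta)-N^*(x)\big)^2 .
$$

Thus $L$ is the excess over the Bayes risk. Gradient descent (GD) starts at an independent $\theta^{(0)}\sim\mathcal N(0,\nu^2I)$ and iterates

$$
\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L_n(\theta^{(t)})-\eta\lambda\theta^{(t)},
$$

where $\lambda>0$ and $0<\eta<1/(1+\lambda)$. Put $\rho=n\lambda$. The iterates converge to $\theta_\lambda=(S+\rho I)^{-1}\Phi^\top y$. Following XVS, for $c\ge\epsilon>0$ we set

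$$
t_1=\max\{t:L_n(\theta^{(t)})\ge\epsilon\},\qquad t_2=\min\{t:L(\theta^{(t)})\le c\},
$$

with $\max\emptyset=0$.

## 3. Informal Results

Eigendirections with $\mu_j\gg1/n$ are learned from the sample. Those with $\mu_j\ll1/n$ serve only to memorize individual examples. Let $q(x)$ be the squared norm of $\phi(x)$ in the second group.

**Informal Theorem (End-to-end grokking beyond realizability).** *Suppose that far fewer than $n$ eigenvalues are of order $1/n$ or larger, and that the teacher is close to a linear predictor of norm much less than $\sqrt n$. Let $n\lambda$ be a small constant. Then GD memorizes the example $x$, including its noise, on the time scale $n/(\eta q(x))$. The test loss follows $\nu^2\,\mathbb E[q]\,e^{-2\eta\lambda t}$ regardless of the noise level.*

*For random features and a noiseless, independently drawn teacher network, grokking occurs for every sufficiently small $\lambda$ once $n$, $m/n$ and $\nu$ are large.*

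## 4. Grokking in Ridge Regression

### 4.1 Warmup: Grokking with Realizable Teachers

We begin in the setting of XVS. We take $\epsilon\le B^2$, since otherwise the zero predictor already has test loss below $\epsilon$.

**Theorem 4.1 (End-to-end grokking at the optimal sample size).** *Let $\sigma=0$ and $N^*=N(\cdot;\theta^*)$ with $\|\theta^*\|\le B$. Let $\epsilon\le B^2$, $c\ge\epsilon$ and $\delta\in(0,1)$. Suppose that*

$$
n\ge \frac{CB^2}{\epsilon}\ln\frac{2B^2}{\epsilon\delta},\qquad \lambda\le\frac{\epsilon}{16B^2},
$$

*and that some $\zeta>0$ satisfies $\Lambda_\zeta:=\sum_{j\ge n+2}\min\{\mu_j,\zeta\}\ge64\zeta\ln(4/\delta)$. Put $D=\|\theta^{(0)}_\parallel\|+B$. With probability at least $1-\delta$, we have $D\le3\nu\sqrt n+B$ and*

$$
t_1\le\min\left\{\frac{D^2}{\eta\epsilon},\ \frac{n\ln(4D^2/(3\epsilon))}{2\eta\lambda^+_{\min}(S)}\right\},\qquad
t_2\ge\frac{\ln\big(3\nu^2\Lambda_\zeta/(4c)\big)}{-2\ln(1-\eta\lambda)} .
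$$

*Moreover, $L(\theta^{(t)})\le\epsilon$ for all $t\ge\frac1{\eta\lambda}\max\{1,\ln\frac{8\nu}{\delta\sqrt\epsilon}\}$.*

The choice $\zeta=\lambda_{\min}(\Sigma)$ gives $\Lambda_\zeta=(m-n-1)\lambda_{\min}(\Sigma)$. This recovers (1) under the hypotheses of XVS, which also ensure $\|\theta^{(0)}\|\ge B$ with high probability. Theorem 4.1 remains informative when $\Sigma$ is singular or $S$ is badly conditioned, and it bounds $t_2$ from above as well.

The sample size cannot be lowered, even by the logarithm.

**Theorem 4.2 (The sample size is optimal).** *Let $\epsilon\le1/C$, $\delta\le1/12$ and $C\le n\le\frac1{C\epsilon}\ln\frac1{\epsilon\delta}$. There is a noiseless realizable problem with $B=1$, satisfying the spectral hypothesis of Theorem 4.1, for which the following holds with probability greater than $\delta$: $L(\theta_\lambda)>\epsilon$ for all sufficiently small $\lambda$.*

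### 4.2 Grokking with Label Noise

Define

$$
\beta=\beta(n)=\min_{k\ge0}\max\Big\{\frac kn,\ n\mu_{k+1}\Big\},\qquad
\Delta=\min_\theta\Big\{L(\theta)+\frac{\|\theta\|^2}{n}\Big\}.
$$

Taking $k=n$ shows that $\beta\le1$. A realizable teacher of norm $B$ has $\Delta\le B^2/n$.

Let $k$ be the smallest minimizer in the definition of $\beta$. Split $\phi=\phi_H+\phi_T$ along the first $k$ eigenvectors of $\Sigma$ and the remaining ones, and split $\Sigma=\Sigma_H+\Sigma_T$ likewise. Put

$$
q=q(x)=\|\phi_T(x)\|^2,\qquad \Lambda=\mathbb E\,q=\sum_{j>k}\mu_j .
$$

The training loss will follow the curve

$$
\ell(u)=\frac12\,\mathbb E\left[\nu^2q\,e^{-2u(q+\rho)}+\sigma^2\Big(\frac{\rho+q\,e^{-u(q+\rho)}}{\rho+q}\Big)^2\right],
$$

which is continuous and strictly decreasing when $\nu^2\Lambda>0$. Our main result is the following.

**Theorem 4.3 (End-to-end grokking with label noise).** *There is an absolute constant $C_0$ with the following property. Let $M\ge16$ and $\gamma\in(0,1/2]$, and suppose that*

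$$
\nu\le M,\qquad \mathbb E\xi^4\le M^4,\qquad \beta+\frac1n+\Delta\ln(2n)\le\Big(\frac\gamma M\Big)^{C_0}, \tag{2}
$$

$$
\frac1{Mn}\le\lambda\le\frac1n. \tag{3}
$$

*Let $c\ge\epsilon\ge4\gamma$ satisfy $\nu^2\Lambda\ge8c$ and $\ell(\infty)<\epsilon-\gamma$. With probability at least $1-\gamma$,*

$$
\frac n\eta\,\ell^{-1}(\epsilon+\gamma)-1\ \le\ t_1\ \le\ \frac n\eta\,\ell^{-1}(\epsilon-\gamma), \tag{4}
$$

$$
\frac1{2\eta\lambda}\ln\frac{\nu^2\Lambda}{c+\gamma}\ \le\ t_2\ \le\ \frac1{2\eta\lambda}\ln\frac{\nu^2\Lambda}{c-\gamma}+1. \tag{5}
$$

*Moreover, $L(\theta^{(t)})\le\epsilon$ for all $t\ge\frac1{2\eta\lambda}\ln\frac{\nu^2\Lambda}{\epsilon-\gamma}$. The lower bound in (3) may be dropped if $\mathbb P(\lambda_{\min}(K)<1/M)$ is added to the failure probability.*

The threshold $\epsilon$ may be far below $\sigma^2$. The model then memorizes the noise, and later comes within $\epsilon$ of the Bayes risk. The hyperparameters act as follows.

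- **Weight decay $\lambda$.** Suppose that $q\ge q_0>0$ almost surely. Then $\ell(u)\le(\nu^2/2+\sigma^2)e^{-2uq_0}+\sigma^2\rho^2/q_0^2$. If $\sigma\rho\le q_0\sqrt\epsilon/2$, the hypothesis on $\ell(\infty)$ holds and
$$
\frac{t_2}{t_1}\ge\frac{q_0}{n\lambda\,\ln((\nu^2+2\sigma^2)/\epsilon)} .
$$
The ratio of the two times, and not only their difference, can thus be made arbitrarily large as the errors in (2) tend to zero.
- **Sample size $n$ and dimension $m$.** For fixed $\rho$ and a fixed law of $q$, the time $t_1$ is linear in $n$. The dimension matters only through that law. For $\phi$ uniform on the unit sphere and $m>n$, we have $\beta=n/m$ and $q\equiv1$. For small $\rho$ this gives $t_1\approx\frac n{2\eta}\ln\frac{\nu^2+\sigma^2}{2\epsilon}$ and $t_2\approx\frac1{2\eta\lambda}\ln\frac{\nu^2}c$. Neither depends on $m$, in agreement with the experiments of XVS.
- **Initialization scale $\nu^2$.** The test loss has a plateau at height $\nu^2\Lambda$. If $\nu^2\Lambda\le c-\gamma$, Theorem 4.5 gives $t_2\le n/(\eta M)+1$, so the delay disappears.
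- **Noise level $\sigma^2$.** Noise delays fitting but does not appear in (5).

We now state the two curves separately. Theorem 4.5 covers both the plateau and the final descent.

**Theorem 4.4 (Training loss).** *Under (2) and (3), with probability at least $1-\gamma/2$,*

$$
|L_n(\theta^{(t)})-\ell(\eta t/n)|\le\gamma\qquad\text{for all }t\ge n/(\eta M).
$$

**Theorem 4.5 (Delayed generalization).** *Under (2) and (3), with probability at least $1-\gamma/2$, for all $t\ge n/(\eta M)$,*

$$
\big\|N(\cdot;\theta^{(t)})-N^*-e^{-\eta\lambda t}\langle\theta^{(0)},\phi_T(\cdot)\rangle\big\|_{L^2}\le\gamma,
\qquad
\big|L(\theta^{(t)})-\nu^2\Lambda e^{-2\eta\lambda t}\big|\le\gamma .
$$

*On the same event, $L(\theta^{(t)})\ge\nu^2\Lambda e^{-2\eta\lambda t}-\gamma$ for all $t\ge0$.*

The condition on $\beta$ has no counterpart in Theorem 4.1. With noise it cannot be avoided.

**Theorem 4.6 (The spectral condition is necessary and rarely fails).** *For every feature map of norm at most one and every input distribution:*

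1. *For every teacher and every $\lambda>0$, either $\mathbb EL_n(\theta_\lambda)\ge\sigma^2/8$ or $\mathbb EL(\theta_\lambda)\ge\sigma^2\beta^3/9$.*
2. *For every $\tau\in(0,1)$, we have $\sum_{n:\,\beta(n)>\tau}1/n\le2/\tau^2$.*

In the measure $1/n$, the sample sizes up to $n_1$ have total mass about $\ln n_1$. The exceptional ones have mass at most $2/\tau^2$, whatever the dimension or spectrum.

**Remark 4.7 (The accuracy plateau).** Fix $t\ge n/(\eta M)$ and a 1-Lipschitz function $f$. The map $\theta^{(0)}\mapsto\mathbb E_xf(e^{-\eta\lambda t}\langle\theta^{(0)},\phi_T(x)\rangle)$ is $\sqrt{\beta/n}$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $\nu^2\beta/n$. With Theorem 4.5, this gives

$$
\big|\mathbb E_xf\big(N(x;\theta^{(t)})-N^*(x)\big)-\mathbb Ef\big(\nu e^{-\eta\lambda t}\sqrt q\,g\big)\big|\le2\gamma
$$

with probability at least $1-\gamma$. Smoothed versions of the threshold accuracy of XVS are therefore nearly constant for $n/(\eta M)\le t\ll1/(\eta\lambda)$. They observed such a plateau experimentally.

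## 5. Random-Features Neural Networks

Let $\pi$ be a law on hidden weights, and let $\varphi(w,x)$ satisfy $\mathbb E_{w\sim\pi}\varphi(w,x)^2\le1$ for all $x$. The student has features $\phi_j(x)=\varphi(w_j,x)/\sqrt m$ with i.i.d. $w_j\sim\pi$. Here $\Sigma$ and the $\mu_j$ depend on the $w_j$, and the step size satisfies $\eta(\lambda+\|\Phi\|_F^2/n)<1$.

The labels are noiseless, and the teacher is

$$
N^*(x)=\sum_{l=1}^ra_l\,\varphi(w_l^*,x),\qquad\sum_l|a_l|\le A,
$$

with fixed $a_l$. Each $w_l^*$ has law $\pi$. The teacher's weights may depend on one another, but are independent of the student and the inputs. In general this teacher lies outside the span of the student's features.

Let $\kappa_j$ be the eigenvalues of the kernel $\mathbb E_w\varphi(w,x)\varphi(w,x')$ under the input law. Put $\Psi(n)=\sum_j\min\{\kappa_j,2/n\}$. Since $\sum_j\kappa_j\le1$, we always have $\Psi(n)\to0$.

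**Theorem 5.1 (End-to-end grokking for non-realizable teachers).** *Let $\epsilon\le A^2$, $c\ge\epsilon$ and $\delta\in(0,1)$. For any input distribution, suppose that*

$$
\Psi(n)\le\frac{\epsilon\delta}{CA^2},\qquad m\ge\frac{Crn}\delta,\qquad 0<\lambda\le\frac{\epsilon\delta}{CA^2n}.
$$

*Put $\Lambda'=\sum_{j\ge n+2}\mu_j$. With probability at least $1-\delta$,*

$$
t_1\le\frac{C(\nu^2+A^2)n}{\eta\epsilon\delta},\qquad
t_2\ge\frac{\ln\big(\delta^2\nu^2\Lambda'/(Cc)\big)}{-2\ln(1-\eta\lambda)} .
$$

*Moreover, $L(\theta^{(t)})\le\epsilon$ for all $t\ge\frac1{2\eta\lambda}\ln\frac{Cm(\nu^2+A^2)}{\epsilon\delta^2}$.*

The conditions on $n$ and $m$ and the bound on $t_1$ do not involve $\lambda$. When $\delta^2\nu^2\Lambda'\ge2Cc$, the delay is therefore $\Theta(1/(\eta\lambda))$ as $\lambda\to0$, and the final test loss stays below $\epsilon$.

**Remark 5.2 (ReLU features).** Let the inputs lie in the unit ball of $\mathbb R^d$. Take $\varphi(w,x)=\sqrt{2d}\max\{0,\langle w,x\rangle\}$ with $w$ uniform on the unit sphere. Suitably scaled Gaussian weights give the same kernel.

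This kernel is $\|x\|\|x'\|f(\cos\angle(x,x'))$, where $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(s)=1/(\pi\sqrt{1-s^2})$. The Taylor coefficients of $f$ are nonnegative and $O(j^{-5/2})$. The terms of degree at most $J$ have total rank at most $(d+1)^J$, and the rest have trace $O(J^{-3/2})$. Hence

$$
\Psi(n)\le2(d+1)^J/n+O(J^{-3/2}).
$$

A sample size of $(d+1)^{O((A^2/(\epsilon\delta))^{2/3})}$ therefore suffices for every input distribution.

If the input law is rotation invariant, the theorem holds for **every fixed** teacher network. Indeed, a uniformly random rotation of the teacher makes each $w_l^*$ uniform and preserves the joint law of the losses and $\Lambda'$. If the inputs also have a positive density on the sphere or ball and $d\ge2$, then neurons with pairwise non-parallel weights are linearly independent. In that case, almost surely, $\Lambda'>0$ and a single-neuron teacher is not realizable.

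## 6. Discussion and Future Directions

We have proved grokking in the two non-realizable settings named by XVS, and sharpened their realizable theorem. Several restrictions remain.

Theorem 4.3 allows large noise but only small misspecification. Some restriction of this kind is needed, because interpolation of misspecified labels can converge to the wrong linear predictor (Shamir, 2022). We did not optimize the exponent $C_0$, and the converse in Theorem 4.6 is stated in expectation. Theorem 5.1 does not cover a worst-case teacher together with a worst-case input distribution.

All our models have fixed features. The second question of XVS, on grokking through a transition from lazy to rich training, is not addressed here.

## A. Missing Proofs

Put $h=\eta/n$ and $u=ht$, and define

$$
p_t(z)=(1-h(z+\rho))^t,\qquad v_t(z)=\frac{1-p_t(z)}{z+\rho},\qquad s_t(z)=1-zv_t(z)=\frac{\rho+zp_t(z)}{\rho+z}.
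$$

Every eigenvalue $z$ of $S$ or $K$ satisfies $h(z+\rho)\le1$. Solving the GD recursion gives

$$
\begin{aligned}
\theta^{(t)}&=\theta_\lambda+p_t(S)(\theta^{(0)}-\theta_\lambda)=p_t(S)\theta^{(0)}+\Phi^\top v_t(K)y,\\
\Phi\theta^{(t)}-y&=p_t(K)\Phi\theta^{(0)}-s_t(K)y .
\end{aligned}\tag{6}
$$

The scalar bounds on these functions are collected in Lemma B.1.

### A.1 Realizable Teachers

**Proof of Theorem 4.1.** We use four events, each of failure probability at most $\delta/4$.

*Fitting.* The row space has dimension at most $n$. Gaussian concentration gives $\|\theta^{(0)}_\parallel\|\le\nu(\sqrt n+\sqrt{2\ln(4/\delta)})\le3\nu\sqrt n$. In Lemma B.2 we have $Y\le B^2$, so $\lambda Y\le\epsilon/16$. Both bounds on $t_1$ follow from that lemma.

*Delay.* For nonnegative $a_j$, Lemma 1 of Laurent and Massart (2000) states that

$$
\mathbb P\Big(\sum_ja_j(g_j^2-1)\le-2\|a\|\sqrt x\Big)\le e^{-x}.
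$$

Take $a_j=\min\{\mu_j,\zeta\}$ for $j\ge n+2$ and $x=\Lambda_\zeta/(64\zeta)$. Since $\|a\|^2\le\zeta\Lambda_\zeta$, the variable $G$ of Lemma B.3 is at least $\frac34\nu^2\Lambda_\zeta$ with the required probability. This gives the bound on $t_2$.

*Generalization.* By (6), $\theta^{(t)}-\theta^*=p_t(S)\theta^{(0)}-s_t(S)\theta^*$. Let $t\ge1/(\eta\lambda)$, so that $u\ge1/\rho$. Then $zs_t(z)^2\le\rho/2+1/(eu)\le\rho$. Lemma B.5 gives

$$
\|\Sigma^{1/2}s_t(S)\theta^*\|^2\le\frac{B^2}n\big(2\rho+30\ln(8n/\delta)\big)\le\frac\epsilon4 .
$$

The function $x(1-x)^t$ decreases on $[\eta\lambda,1]$, so $\|p_t(S)-p_{t+1}(S)\|\le\eta\lambda(1-\eta\lambda)^t$. Let $t_3$ be the first integer in the range claimed by the theorem. Summing increments and using $\operatorname{tr}\Sigma\le1$,

$$
\mathbb E\sup_{t\ge t_3}\|\Sigma^{1/2}p_t(S)\theta^{(0)}\|\le\nu(1-\eta\lambda)^{t_3}\le\delta\sqrt\epsilon/8 .
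$$

By Markov's inequality, the supremum is at most $\sqrt\epsilon/2$ with probability at least $1-\delta/4$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 4.2.** Let $x$ be uniform on $\{1,\dots,J\}$. In $\mathbb R^{J+1}$, set

$$
\phi(i)=(e_i-\mathbf 1/J,\ 1/J),\qquad\theta^*=(0,1).
$$

Then $\|\phi(i)\|\le1$. Suppose that exactly one index $i$ is absent from the sample. The null space of $\Phi$ then has the orthogonal basis $(\mathbf 1,0)$ and $z=(e_i-\mathbf 1/J,1)$. As $\lambda\to0$, the difference $\theta^*-\theta_\lambda$ tends to $\theta^*_\perp=z/\|z\|^2$. Since $\langle z,\phi(i)\rangle=1$ and $\|z\|^2\le2$, the limiting test loss is at least $1/(4J)$.

Put $f(J)=J(1-1/J)^n$, and let $J$ be the least integer with $f(J)\ge3\delta$. For $J_*=\lfloor1/(5\epsilon)\rfloor$, the hypotheses give

$$
f(J_*)\ge J_*e^{-2n/J_*}\ge J_*\sqrt{\epsilon\delta}\ge3\delta .
$$

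Hence $J\le J_*$ and $1/(4J)\ge5\epsilon/4$.

We claim that $f(J)\le1/2$. Otherwise $n<J\ln(2J)$, so $J$ is large and

$$
\frac{f(J-1)}{f(J)}=\frac{J-1}J\Big(1-\frac1{(J-1)^2}\Big)^n\ge\frac12 .
$$

Then $f(J-1)>1/4\ge3\delta$, contradicting minimality.

The number $U$ of absent indices has $\mathbb EU=f(J)$ and $\mathbb EU(U-1)\le f(J)^2$. Therefore $\mathbb P(U=1)\ge\mathbb E[U-U(U-1)]\ge3\delta/2$.

Finally, with a tiny probability, replace the feature vector by a uniform choice among many new orthonormal directions with label zero. With enough such directions, the spectral hypothesis of Theorem 4.1 holds. The factors $5/4$ and $3/2$ absorb the change. ∎

### A.2 Label Noise

**Proof of Theorem 4.3.** Work on the events of Theorems 4.4 and 4.5. Since $q,\rho\le1$ and $M\ge16$, we have $\ell(2/M)\ge\frac12\nu^2\Lambda e^{-1/2}\ge2\epsilon$. Thus both values $\ell^{-1}(\epsilon\pm\gamma)$ exist and are at least $2/M$.

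If $ht>\ell^{-1}(\epsilon-\gamma)$, then $L_n(\theta^{(t)})<\epsilon$. The largest $t$ with $ht\le\ell^{-1}(\epsilon+\gamma)$ has $ht\ge1/M$, because $h\le1/n\le1/M$. At this step $L_n(\theta^{(t)})\ge\epsilon$. This proves (4).

The last assertion of Theorem 4.5 gives the lower bound in (5). Every $t\ge\frac1{2\eta\lambda}\ln\frac{\nu^2\Lambda}{c-\gamma}$ has $u\ge1/\rho\ge1$, so Theorem 4.5 gives $L(\theta^{(t)})\le c$. The same argument applies with $\epsilon$ in place of $c$.

The proofs below use the lower bound in (3) only through the event

$$
\mathcal E=\{\rho+\lambda_{\min}(K)\ge1/M\}.
$$

This gives the final sentence of the theorem. ∎

**Common setup for Theorems 4.4 and 4.5.** On $\mathcal E$, every eigenvalue $z$ of $K$, and so every nonzero eigenvalue of $S$, satisfies

$$
z+\rho\ge1/M,\qquad z+1\le2M(z+\rho). \tag{7}
$$

In this subsection, sums and suprema over $t$ range over $u=ht\ge1/M$. Comparison with an integral gives

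$$
\sum_thu^{-3/2}\le3\sqrt M. \tag{8}
$$

Let $\omega=\beta+1/n+\Delta\ln(2n)$. Call $Z\ge0$ *negligible* if $\mathbb E[Z\mathbf 1_{\mathcal E}]\le(M/\gamma)^C\sqrt\omega$, with $C$ independent of $C_0$. For large $C_0$, Markov's inequality shows that such a variable is at most $(\gamma/M)^{10}$ on $\mathcal E$, outside an event of probability $\gamma/40$. Each theorem uses fewer than twenty events of this size. The limiting losses are at most $M^2$, so errors of this size in their square roots change the losses by much less than $\gamma$.

By linearity, $\theta^{(t)}=\bar\theta_t+\theta^\circ_t$. Here $\bar\theta_t$ is GD from zero on the clean labels $N^*(x_i)$, and $\theta_t^\circ$ is GD from $\theta^{(0)}$ on the labels $\xi_i$.

We first show that $\bar\theta_t$ has learned the teacher. Let $\theta^*$ attain $\Delta$, and put $a_i=N^*(x_i)-N(x_i;\theta^*)$. Then $\|\theta^*\|^2\le n\Delta$ and $\mathbb E\|a\|^2\le n\Delta$. By (6),

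$$
\bar\theta_t-\theta^*=-s_t(S)\theta^*+\Phi^\top v_t(K)a .
$$

We have $\sqrt z\,s_t(z)\le\sqrt\rho+u^{-1/2}\le2\sqrt M$. By (7), $zv_t(z)^2\le M$ on the spectrum of $K$. Hence

$$
\|\bar\theta_t-\theta^*\|\le\|\theta^*\|+\sqrt M\|a\|,\qquad
\|\Phi(\bar\theta_t-\theta^*)\|\le2\sqrt M\|\theta^*\|+\|a\| .
$$

Apply Lemma B.5 with $\delta=\gamma/40$. On its event, both $\sqrt{L(\bar\theta_t)}$ and the root mean square error of $\bar\theta_t$ on the clean labels are at most

$$
C\sqrt{M\ln(80n/\gamma)}\,\big(\sqrt\Delta+\|a\|/\sqrt n\big),
$$

uniformly in $t$. This quantity is negligible. It remains to analyze $\theta^\circ_t$.

**Proof of Theorem 4.4.** *Step 1: concentration given the inputs.* By (6), the training residual of $\theta^\circ_t$ is $W_t\chi$, where

$$
\chi=(\theta^{(0)},\xi),\qquad W_t=[\,p_t(K)\Phi,\ -s_t(K)\,].
$$

Its conditional mean square is $\frac1n\operatorname{tr}F_t(K)$, where

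$$
F_t(z)=\nu^2zp_t(z)^2+\sigma^2s_t(z)^2 .
$$

The coordinates of $\chi$ are independent and centered, with fourth moments at most $3M^4$. Thus $\operatorname{Var}(\chi^\top Q\chi)\le6M^4\|Q\|_F^2$ for symmetric $Q$.

We have $p_t-p_{t+1}=h(z+\rho)p_t$ and $s_t-s_{t+1}=hzp_t$. Lemma B.1 and (7) then give

$$
\|W_t\|\le2\sqrt M,\qquad\|W_t-W_{t+1}\|\le2\sqrt M\,hu^{-3/2}.
$$

So $W_t^\top W_t-W_{t+1}^\top W_{t+1}$ has rank at most $2n$ and norm at most $8Mhu^{-3/2}$. Write the centered quadratic form at time $t$ as its limit at $t=\infty$ plus the sum of the later increments. Applying the variance bound to each term and using (8),

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_t\frac1n\big|\|W_t\chi\|^2-\operatorname{tr}F_t(K)\big|\Big]\le\frac{M^C}{\sqrt n}.
$$

*Step 2: the spectrum of $K$.* Write $K=K_H+K_T$, the Gram matrices of $\phi_H$ and $\phi_T$. The first is positive semidefinite of rank at most $k$. The second is $\operatorname{diag}(q(x_i))+E$, where

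$$
\mathbb E\|E\|_F^2=n(n-1)\sum_{j>k}\mu_j^2\le n\beta .
$$

Let $z_i$, $z_i'$ and $q_{(i)}$ be the eigenvalues of $K$, $K_T$ and $\operatorname{diag}(q(x_i))$, in decreasing order. Interlacing gives $z_i\ge z_i'$ for all $i$, and $z_i\le z'_{i-k}$ for $i>k$. Consequently

$$
\sum_i\big|\min\{z_i,2\}-\min\{z_i',2\}\big|\le2k .
$$

The Hoffman–Wielandt inequality gives $\sum_i|z_i'-q_{(i)}|\le\sqrt n\|E\|_F$. Since $q\le1$, we obtain

$$
\mathbb E\,\frac1n\sum_i\min\{1,|z_i-q_{(i)}|\}\le2\beta+\sqrt\beta. \tag{9}
$$

*Step 3: passing to $\ell$.* By Lemma B.1, on $[0,n]$ we have

$$
0\le F_t\le\nu^2M+\sigma^2,\qquad|F_t'(z)|\le3\nu^2+\frac{4\sigma^2}{z+\rho}.
$$

On $\mathcal E$ it follows that $|F_t(z_i)-F_t(q_{(i)})|\le M^C\min\{1,|z_i-q_{(i)}|\}$. To see this, use the derivative bound and (7) when the two points are within $1/(2M)$, and boundedness otherwise. By (9), replacing $\frac1n\operatorname{tr}F_t(K)$ with $\frac1n\sum_iF_t(q(x_i))$ causes a negligible error, uniformly in $t$.

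On $[0,1]$, the total variation of $F_t$ is at most $3\nu^2+\sigma^2$, because $s_t$ is monotone. So $|\frac1n\sum_iF_t(q(x_i))-\mathbb EF_t(q)|$ is at most this number times the Kolmogorov distance between the empirical and true laws of $q$. That distance has mean $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

Finally, Lemma B.1(d) gives $|\mathbb EF_t(q)-2\ell(u)|\le CM^2/n$. All the errors are negligible. ∎

**Proof of Theorem 4.5.** Put $\vartheta_\infty=(S+\rho I)^{-1}\Phi^\top\xi$. By (6),

$$
\theta_t^\circ=p_t(0)\theta^{(0)}_\perp+\vartheta_t,\qquad
\vartheta_t=\vartheta_\infty+p_t(S)(\theta^{(0)}_\parallel-\vartheta_\infty).
$$

The head and tail are orthogonal in $L^2$, so

$$
\big\|N(\cdot;\theta^\circ_t)-p_t(0)\langle\theta^{(0)},\phi_T\rangle\big\|_{L^2}^2
=\|\Sigma_T^{1/2}(\theta^\circ_t-p_t(0)\theta^{(0)})\|^2+\|\Sigma_H^{1/2}\theta_t^\circ\|^2. \tag{10}
$$

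*Step 1: the tail.* We have

$$
\theta^\circ_t-p_t(0)\theta^{(0)}=(p_t(S)-p_t(0)I)\theta^{(0)}_\parallel+(I-p_t(S))\vartheta_\infty .
$$

On $\mathcal E$, its norm is at most $\|\theta^{(0)}_\parallel\|+\sqrt M\|\xi\|$ for every $t$. This bound has mean at most $\sqrt n(\nu+\sqrt M\sigma)$. Since $\|\Sigma_T\|\le\beta/n$, the supremum over $t$ of the first norm on the right of (10) is negligible.

*Step 2: the head.* Let $H=\operatorname{tr}(\Sigma_H(S+I)^{-1})$. Lemma B.4, applied with ridge parameter one, gives $\mathbb EH\le2k/n\le2\beta$.

Condition on inputs in $\mathcal E$. The vectors $\theta^{(0)}_\perp$ and $\vartheta_\infty$ are centered. By (7), their covariances are at most $\nu^2(S+I)^{-1}$ and $2M\sigma^2(S+I)^{-1}$.

The increment $\vartheta_t-\vartheta_{t+1}$ is centered and lies in the row space. Its covariance is a function of $S$, whose value at a nonzero eigenvalue $z$ is

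$$
h^2p_t(z)^2\big(\nu^2(z+\rho)^2+\sigma^2z\big)\le\frac{M^Ch^2(z+\rho)^3p_t(z)^2}{z+1}\le\frac{M^Ch^2u^{-3}}{z+1}.
$$

A centered vector $X$ with covariance at most $b^2(S+I)^{-1}$ satisfies $\mathbb E\|\Sigma_H^{1/2}X\|\le b\sqrt H$. Summing the increments with (8) gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_t\|\Sigma_H^{1/2}\theta_t^\circ\|\Big]\le M^C\sqrt\beta .
$$

*Step 3: the surviving term.* The variable $\|\langle\theta^{(0)},\phi_T\rangle\|_{L^2}^2$ has mean $\nu^2\Lambda$ and variance $2\nu^4\sum_{j>k}\mu_j^2\le2\nu^4\beta/n$. Also $|p_t(0)-e^{-\eta\lambda t}|\le1/n$. Together with (10) and the bound on $\bar\theta_t$, this proves both displayed estimates.

*Step 4: early times.* Since $k\le n$, we have $\sum_{j\ge n+2}\mu_j\ge\Lambda-2\beta$. The variable $G$ of Lemma B.3 therefore satisfies

$$
\mathbb E(\nu^2\Lambda-G)_+\le2\nu^2\beta+\nu^2\sqrt{2\beta/n}.
$$

So $(\nu^2\Lambda-G)_+$ is negligible, and Lemma B.3 gives the lower bound for all $t\ge0$. ∎

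**Proof of Theorem 4.6.** *Part 1.* The noise is centered and independent of the inputs. Each expected loss is therefore at least its noise contribution.

Suppose that $\rho\ge1$. The average eigenvalue of $K$ is at most one, so Jensen's inequality gives

$$
\mathbb EL_n(\theta_\lambda)\ge\frac{\sigma^2}{2n}\mathbb E\operatorname{tr}\rho^2(K+\rho I)^{-2}\ge\frac{\sigma^2}2\Big(\frac\rho{1+\rho}\Big)^2\ge\frac{\sigma^2}8 .
$$

Suppose that $\rho\le1$, and let $e_j$ be the eigenvectors of $\Sigma$. Then

$$
\mathbb EL(\theta_\lambda)\ge\sigma^2\sum_j\mu_j\,\mathbb E\|\Phi(S+\rho I)^{-1}e_j\|^2 .
$$

Since $\mathbb E\|\Phi e_j\|^2=n\mu_j$, Cauchy–Schwarz and Lemma B.4 give

$$
n\mu_j\,\mathbb E\|\Phi(S+\rho I)^{-1}e_j\|^2\ge\big(\mathbb E\,e_j^\top S(S+\rho I)^{-1}e_j\big)^2\ge\Big(\frac{n\mu_j}{n\mu_j+2}\Big)^2 .
$$

At least $\beta n$ indices have $n\mu_j\ge\beta$. Otherwise their number would be a better choice of $k$ in the definition of $\beta$. Each such index contributes at least $\sigma^2\beta^2/(9n)$.

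*Part 2.* If $\beta(n)>\tau$, taking $k=\lfloor\tau n\rfloor$ shows that $1/n<\mu_{\lfloor\tau n\rfloor+1}/\tau$. Each index $\lfloor\tau n\rfloor+1$ arises from at most $2/\tau$ values of $n$. Now sum over $n$ and use $\sum_j\mu_j\le1$. ∎

### A.3 Random Features

**Proof of Theorem 5.1.** *Step 1: one teacher neuron as an extra feature.* Fix $l$. Append $\varphi(w_l^*,x)/\sqrt m$ to $\phi(x)$, obtaining $\phi_+(x)\in\mathbb R^{m+1}$. Let $\Phi_+$ and $\Sigma_+$ be its sample and covariance matrices, and put

$$
R=\rho(\Phi_+^\top\Phi_++\rho I)^{-1},\qquad b_l=1-R_{m+1,m+1}.
$$

Let $y_l=(\varphi(w^*_l,x_i))_{i\le n}$, and let $\theta_l=(S+\rho I)^{-1}\Phi^\top y_l$ be the student's ridge solution for these labels. Block inversion gives

$$
Re_{m+1}=(1-b_l)\big(-\theta_l/\sqrt m,\ 1\big),\qquad
y_l^\top(K+\rho I)^{-1}y_l=\frac{mb_l}{1-b_l}. \tag{11}
$$

In particular,

$$
\|N(\cdot;\theta_l)-\varphi(w_l^*,\cdot)\|_{L^2}^2=\frac{m\,(R\Sigma_+R)_{m+1,m+1}}{(1-b_l)^2}. \tag{12}
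$$

The $m+1$ features are exchangeable. Since $0\preceq R\preceq I$ and $\operatorname{tr}(I-R)\le n$,

$$
\mathbb Eb_l\le\frac n{m+1},\qquad
\mathbb E(R\Sigma_+R)_{m+1,m+1}\le\frac{\mathbb E\operatorname{tr}(\Sigma_+R)}{m+1}. \tag{13}
$$

*Step 2: comparison with infinite width.* By the variational identity (14) below,

$$
\operatorname{tr}(\Sigma_+R)=\mathbb E_x\min_{\alpha\in\mathbb R^n}\big\{\|\phi_+(x)-\Phi_+^\top\alpha\|^2+\rho\|\alpha\|^2\big\}.
$$

Moving the expectation over the hidden weights inside the minimum can only increase it. The result is at most $(m+1)/m$ times the same expression for the feature map $x\mapsto\varphi(\cdot,x)\in L^2(\pi)$. This map has norm at most one and covariance eigenvalues $\kappa_j$. Since $\rho\le1$, Lemma B.4 yields

$$
\mathbb E\operatorname{tr}(\Sigma_+R)\le\frac{m+1}m\sum_j\frac{2\kappa_j}{n\kappa_j+2}\le\frac{m+1}m\Psi(n).
$$

*Step 3: the whole teacher.* Let $\mathcal G$ be the event that all $b_l\le1/2$. By (13), it fails with probability at most $2rn/m$.

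The ridge solution is linear in the labels, and $\|\sum_la_lz_l\|^2\le A\sum_l|a_l|\|z_l\|^2$ in any norm. With $Y=y^\top(K+\rho I)^{-1}y$, equations (11)–(13) give

$$
\mathbb E[\mathbf 1_{\mathcal G}L(\theta_\lambda)]\le4A^2\Psi(n),\qquad
\mathbb E[\mathbf 1_{\mathcal G}Y]\le2A^2n .
$$

Apply Markov's inequality and the last assertion of Lemma B.3. For an absolute constant $C_1$, the following hold together with probability at least $1-\delta$:

$$
L(\theta_\lambda)\le\frac{C_1A^2\Psi(n)}\delta,\qquad Y\le\frac{C_1A^2n}\delta,\qquad \|\theta^{(0)}_\parallel\|^2\le\frac{C_1\nu^2n}\delta,
$$

$$
\|\theta^{(0)}\|^2\le\frac{C_1\nu^2m}\delta,\qquad \operatorname{tr}\Sigma\le\frac{C_1}\delta,\qquad G\ge\frac{\delta^2\nu^2\Lambda'}{C_1}.
$$

For large $C$, the hypotheses imply $L(\theta_\lambda)\le\epsilon/4$ and $\lambda Y\le\epsilon/2$. Lemma B.2 now bounds $t_1$, and Lemma B.3 bounds $t_2$. Finally, (6) and $\|\theta_\lambda\|^2\le Y$ give

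$$
\sqrt{L(\theta^{(t)})}\le\sqrt\epsilon/2+e^{-\eta\lambda t}\sqrt{\operatorname{tr}\Sigma}\,\big(\|\theta^{(0)}\|+\sqrt Y\big),
$$

which proves the last assertion. ∎

## B. Technical Lemmas

Lemmas B.1–B.3 need only the step size condition, except where $\|\phi\|\le1$ is stated.

**Lemma B.1 (Scalar bounds).** *Let $t\ge1$, $z\ge0$ and $h(z+\rho)\le1$. Then:*

- *(a) $zp_t^2\le1/(2eu)$, and $(z+\rho)^ap_t\le u^{-a}$ for $a\in\{1/2,3/2\}$.*
- *(b) $s_t$ is nonincreasing in $z$, and $0\le s_t\le\min\{1,\rho/(z+\rho)+p_t\}$.*
- *(c) $(z+\rho)|p_t'|\le1$ and $(z+\rho)|s_t'|\le2$.*
- *(d) $|p_t-e^{-u(z+\rho)}|\le h(z+\rho)$.*

*Proof.* Put $x=h(z+\rho)$. Part (a) follows from $p_t\le e^{-tx}$. Parts (b) and (c) follow from $s_t=1-\frac z{z+\rho}(1-p_t)$ and $tx(1-x)^{t-1}\le1$. For (d), use $(1-x)e^x\ge1-x^2$ and Bernoulli's inequality to get $0\le e^{-tx}-(1-x)^t\le tx^2e^{-tx}\le x$. ∎

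**Lemma B.2 (Fitting).** *Put $Y=y^\top(K+\rho I)^{-1}y$. Then $\|\theta_\lambda\|^2\le Y$, and $Y\le\|\theta^*\|^2$ if $y=\Phi\theta^*$. For $t\ge1$,*

$$
L_n(\theta^{(t)})\le\lambda Y+\frac{(\|\theta^{(0)}_\parallel\|+\sqrt Y)^2}{2e\eta t}.
$$

*If $\|\phi\|\le1$, the factor $1/(2e\eta t)$ may be replaced by $e^{-2\eta t\lambda^+_{\min}(S)/n}$.*

*Proof.* The minimum of $L_n(\theta)+\frac\lambda2\|\theta\|^2$ equals $\lambda Y/2$. This gives the first two claims and $L_n(\theta_\lambda)\le\lambda Y/2$. By (6),

$$
L_n(\theta^{(t)})\le2L_n(\theta_\lambda)+\tfrac1n\|\Phi p_t(S)(\theta^{(0)}_\parallel-\theta_\lambda)\|^2 .
$$

Now bound $zp_t(z)^2/n$ by Lemma B.1(a), or by using $\lambda^+_{\min}(S)\le z\le n$. ∎

**Lemma B.3 (Poor generalization persists).** *For any teacher and labels, there is a random variable $G$ such that $L(\theta^{(t)})\ge(1-\eta\lambda)^{2t}G$ for all $t\ge0$. Conditionally on everything but $\theta^{(0)}$, it stochastically dominates $Q=\nu^2\sum_{j\ge n+2}\mu_jg_j^2$. Moreover, $\mathbb P(Q<x\,\mathbb EQ)\le\sqrt{ex}$ for $x>0$.*

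*Proof.* Let $\mathcal J\theta=N(\cdot;\theta)\in L^2$, so that $\mathcal J^*\mathcal J=\Sigma$. Let $P$ be the orthogonal projection onto the span of $N^*$ and the functions $\mathcal J\phi(x_i)$. Its rank is at most $n+1$.

The vector $\theta^{(t)}-(1-\eta\lambda)^t\theta^{(0)}$ lies in the row space of $\Phi$. Therefore

$$
(I-P)(\mathcal J\theta^{(t)}-N^*)=(1-\eta\lambda)^t(I-P)\mathcal J\theta^{(0)} .
$$

Take $G=\|(I-P)\mathcal J\theta^{(0)}\|^2$. This is a Gaussian quadratic form with the positive semidefinite matrix $\Sigma-\mathcal J^*P\mathcal J$. By interlacing, the $j$-th eigenvalue of that matrix is at least $\mu_{j+n+1}$.

For the last claim, we may assume $\mathbb EQ>0$. We have $\mathbb Ee^{-sQ}\le(1+2s\,\mathbb EQ)^{-1/2}$. Apply Markov's inequality with $s=1/(2x\,\mathbb EQ)$. ∎

**Lemma B.4 (after Opper and Vivarelli, 1999).** *Let $\phi$ take values in the unit ball of a separable Hilbert space. Let $e_j$ be a unit eigenvector of $\Sigma$ with eigenvalue $\mu_j$. For every $\rho>0$,*

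$$
\mathbb E\langle e_j,\rho(S+\rho I)^{-1}e_j\rangle\le\frac{1+\rho}{n\mu_j+1+\rho}.
$$

*Proof.* For every vector $f$,

$$
\langle f,\rho(S+\rho I)^{-1}f\rangle=\min_{\alpha\in\mathbb R^n}\big\{\|f-\Phi^\top\alpha\|^2+\rho\|\alpha\|^2\big\}. \tag{14}
$$

Take $f=e_j$ and $\alpha=s\Phi e_j$. Since $\mathbb E\|Se_j\|^2\le n^2\mu_j^2+n\mu_j$, the expectation is at most $1-2sn\mu_j+s^2n\mu_j(n\mu_j+1+\rho)$. Choose $s=1/(n\mu_j+1+\rho)$. ∎

**Lemma B.5 (Covariance comparison).** *If $\|\phi\|\le1$, then $n\Sigma\preceq2S+30\ln(2n/\delta)I$ with probability at least $1-\delta$.*

*Proof.* Bounds of this kind are standard (e.g., Rudi et al., 2015). We use Theorem 7.7.1 of Tropp (2015). It states that if $X_i$ are independent, centered and symmetric, with $X_i\preceq bI$ and $\sum_i\mathbb EX_i^2\preceq V$, then for $s\ge\|V\|^{1/2}+b/3$,

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-s^2/2}{\|V\|+bs/3}\Big).
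$$

Put $\tau=30\ln(2n/\delta)/n$. The claim is trivial if $\tau\ge1$. Otherwise let $z_i=(\Sigma+\tau I)^{-1/2}\phi(x_i)$, $\Gamma=\mathbb Ez_iz_i^\top$ and $X_i=(\Gamma-z_iz_i^\top)/n$.

We may take $b=1/n$ and $V=\Gamma'/(\tau n)$, where $\Gamma'$ is $\Gamma$ with one largest eigenvalue raised to one. Then $\operatorname{tr}V/\|V\|\le2/\tau$. At $s=1/2$, the failure probability is at most $(8/\tau)e^{-n\tau/10}\le\delta$. Outside this event, $\Sigma-S/n\preceq(\Sigma+\tau I)/2$, which rearranges to the claim. ∎
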